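# A Two-Layer Mechanism for In-Context Learning of Sparse Retrieval Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Agarwal, Marinov and Warmuth state that a single-head transformer with $O(m)$ layers can learn in context which $s$ of $m$ input tokens are summed to form a label, reaching error $2\epsilon$ from $O(s\log(m/\epsilon)/\epsilon)$ examples. We give a short proof using two layers: (a) the first tests every hypothesis on one example, (b) the second averages the test results, and (c) a union bound gives the sample complexity. The construction keeps the token embedding of dimension $O(s/\epsilon)$ and needs no deflation, MLP blocks or infinite weights. Our sample bound displays a dependence on the range of the loss that the original statement leaves implicit, and we show that the statement is false without it. The hidden width grows as $\binom ms$, and we show that a mechanism of polynomial circuit size would imply $\mathsf{NP}\subseteq\mathsf{P/poly}$.

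## 1 Introduction

In in-context learning (ICL), a model with frozen weights reads a few labeled examples and then labels a new input. Sparse retrieval is a clean test case. Each input is a list of $m$ numerical tokens, and its label is the sum of the tokens in $s$ unknown positions. The model must find positions that explain all the examples at once. This paper asks: *How little machinery is needed to prove that a transformer can do so from few examples?*

Garg et al. [6] began the study of ICL for simple function classes, and explicit constructions for linear regression followed [2, 14]. Abernethy et al. [1] introduced the tokenized sparse task. Their main result for it consists of a transformer that finds a consistent hypothesis (their Theorem 3) and a sample complexity guarantee (their Theorem 6, stated informally as Theorem 4). Their argument first builds a mechanism for $s=1$. It then repeatedly selects a coordinate and subtracts it from the label, and finally matches the selected coordinates to the true ones. We instead score all candidates at once, a familiar idea that appears in other transformer constructions [3, 12]. Appendix A gives further comparisons. All references to [1] are to its arXiv version of May 2023. Its separate results on prompt segmentation are not treated here.

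**Our Contributions.**

- **A consistent hypothesis in two layers:** One formula handles every $s$. We use the token values as attention weights, so that one attention step computes the residual of every hypothesis up to a positive factor. That factor does not affect whether a hypothesis passes its test.
- **Sample complexity:** A union bound covers every consistent hypothesis, with no matching of coordinates and no Bernstein inequality.
- **Inference:** Three more layers apply the learned hypothesis to a query.
- **Limits of the statement:** We give an example on which the deflation procedure of [1] fails, and explain why no efficient procedure can be expected to replace it. We also determine, up to logarithms, the sample complexity when the loss is not normalized.

## 2 Problem Setting and Notation

We write $[k]=\{1,\dots,k\}$ and $u_+=\max(u,0)$. Recall that $\mathsf{GeLU}(u)=u\Phi(u)$, where $\Phi$ is the standard normal distribution function. Both activations act coordinatewise.

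### 2.1 The Transformer Architecture

We use the layer of [1, Definition 1] with one head. The query and key matrices are merged into $B$, and the value and output matrices into $V$.

**Definition 1.** A *transformer layer* with parameters $B,V\in\mathbb R^{d\times d}$ updates a sequence $h_1,\dots,h_N\in\mathbb R^d$ by
$$
h_p\ \leftarrow\ h_p+\mathsf{GeLU}\Big(\sum_{q\le p}A_{pq}Vh_q\Big),
\qquad A_{pq}\propto\exp(h_p^\top Bh_q),\qquad \sum_{q\le p}A_{pq}=1 .
$$

As in [1, Appendices B and D], the initial state $h_p$ consists of the token embedding, a one-hot encoding of the position $p$, and zero padding. It is convenient to design layers in a limiting form.

**Definition 2.** An *ideal layer* has an additional matrix $S$, the selector. Position $p$ attends only to the set $M_p$ of positions $q\le p$ that maximize $h_p^\top Sh_q$, with weights $A_{pq}\propto\exp(h_p^\top Bh_q)$ summing to one. The layer appends the block $\big(\sum_{q\in M_p}A_{pq}Vh_q\big)_+$ to $h_p$. Here $V$ may be rectangular.

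Since positions are one-hot, every function of the position, including a constant, is linear in the state. For the same reason, a selector can realize any prescribed nonempty sets $M_p\subseteq[p]$.

### 2.2 In-Context Learning of Sparse Sums

A hypothesis $f=(j_1,\dots,j_s)\in[m]^s$ predicts $f(x)=x_{j_1}+\dots+x_{j_s}$. Let $\mathcal F$ be the family of $s$-element subsets of $[m]$, viewed as increasing tuples. A task consists of a target $f^\star\in\mathcal F$ and a distribution $\mathcal D$ on $[0,1]^m$. The unit range is implicit in the bucket embedding and risk analysis of [1]; unbounded tokens are discussed in Section 4.

The inputs $x_t$ are drawn independently from $\mathcal D$, the labels are $y_t=f^\star(x_t)$, and the prompt is the sequence of $N=n(m+1)$ scalar tokens
$$
x_{1,1},\dots,x_{1,m},\,y_1,\ \dots,\ x_{n,1},\dots,x_{n,m},\,y_n .
$$
A hypothesis $f$ is *consistent after $i$ examples* if
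$$
\max_{t\le i}|f(x_t)-y_t|\le\epsilon. \tag{1}
$$
This is the estimator in [1, Equation (3)]. The embedding must meet the following condition, which is [1, Assumption 2].

**Definition 3.** An embedding $\phi$ of tokens as unit vectors is *$(\epsilon,\tau)$-separated* if $|\langle\phi(z),\phi(z')\rangle|<1/(2\tau)$ whenever $|z-z'|\ge\epsilon$, and $\langle\phi(z),\phi(z')\rangle\ge0$ whenever $|z-z'|\le\epsilon$.

## 3 An Overview of Results

### 3.1 Finding a consistent hypothesis

**Theorem 1 (Two layers find a consistent hypothesis).** Fix $m$, $s$, $n$ and $\epsilon>0$. There are

- a token embedding of dimension at most $4s/\epsilon+2$ that is $(\epsilon,\tau)$-separated for every $\tau\ge1$, and
- a transformer with two layers, one head per layer and finite weights,

with the following property. For every target, every prompt and every $i\le n$, the final state at $y_i$ contains a block of scores indexed by $\mathcal F$, and every hypothesis $f_i$ of smallest score satisfies (1).

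This gives [1, Theorem 3] with depth $2$ in place of $O(m)$, together with the embedding required by [1, Theorem 6]. As in the $1$-sparse mechanism of [1], the answer is read off as the best coordinate of a score vector.

The hidden width is $O\big(s/\epsilon+N+\binom ms\big)$. The theorems of [1] do not restrict hidden width, although the construction proposed there is narrower for $s>1$. Appendix B shows that this construction can return an inconsistent hypothesis, and that finding a consistent one is NP-hard.

### 3.2 Sample complexity

**Theorem 2 (Consistent hypotheses are accurate).** Let $\mathcal H\subseteq[m]^s$, and let $R>0$ satisfy $|f(x)-f^\star(x)|\le R$ almost surely for every $f\in\mathcal H$. If
$$
n\ \ge\ \frac R\epsilon\Big(s\ln m+\ln\frac1\delta\Big),
$$
then with probability at least $1-\delta$, every $f\in\mathcal H$ that is consistent after $n$ examples has $\mathbb E_{x\sim\mathcal D}|f(x)-f^\star(x)|\le2\epsilon$.

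Taking $\mathcal H=\mathcal F$ covers the output of our transformer, and taking $\mathcal H=[m]^s$ covers every solution of (1).

The rate $s\log(m/\epsilon)/\epsilon$ in [1, Theorem 6] displays neither $R$ nor $\delta$. Theorem 2 gives this rate whenever $R=O(1)$, for constant $\delta$ and indeed for all $\delta\ge(\epsilon/m)^s$ when $\epsilon\le1$. This includes every $s$ when predictions are normalized to $[0,1]$.

If only the individual tokens are known to lie in $[0,1]$, we can take $R=s$. The proof in [1] incurs the same factor in its last step, where $\epsilon$ is replaced by $\epsilon/s$. In this regime we do not prove the printed rate with a constant independent of $s$, because it is false for every learner. Appendix C shows that the correct rate is $s^{3/2}/\epsilon$ up to logarithms, and that our transformer attains it.

## 4 Learning a Consistent Hypothesis with Two Layers

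This section contains the complete proofs of both theorems. We first record that ideal layers can be used freely when there are finitely many inputs.

**Lemma 1.** Fix a stack of $L$ ideal layers, a finite set of input sequences and $\eta>0$. Some $L$-layer transformer reproduces every final coordinate on these inputs to within $\eta$, after the block written by each layer is divided by a fixed positive constant.

*Proof.* Soften an ideal layer by using the logits $h_p^\top(B+\lambda S)h_q$ over all $q\le p$ and the activation $\mathsf{GeLU}(\lambda u)/\lambda=u\Phi(\lambda u)$. As $\lambda\to\infty$, the attention weights on any fixed input converge to the ideal ones, and the activation converges uniformly to $u_+$.

Soften the layers from last to first. When we reach layer $\ell$, it has finitely many possible inputs and all later layers are continuous. A large enough $\lambda_\ell$ therefore changes each final coordinate by at most $\eta/L$.

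Finally, store block $\ell$ multiplied by $\lambda_\ell$, and compensate in the matrices that read it. Layer $\ell$ now adds $\mathsf{GeLU}(\lambda_\ell u)$ to its own block, which starts at zero, and $\mathsf{GeLU}(0)=0$ elsewhere. This is the form in Definition 1. ∎

### Proof of Theorem 1

**The embedding.** Partition $[0,1]$ into $\lceil2s/\epsilon\rceil$ equal intervals and $(1,s]$ into $\lceil2(s-1)/\epsilon\rceil$ equal intervals. Let $\phi(z)$ be the one-hot vector of the interval containing $z$, and let $\hat z>0$ be the midpoint of that interval. Tokens at distance at least $\epsilon$ lie in different intervals, so $\phi$ is $(\epsilon,\tau)$-separated for every $\tau$. Every function of $\hat z$ is linear in $\phi(z)$.

Write the tokens of example $t$ as $z_{t,1},\dots,z_{t,m+1}$, with the label last. For $f\in\mathcal F$, put $c_f(j)=\mathbf 1[j\in f]$ for $j\le m$ and $c_f(m+1)=-1$. The rounded residual is
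$$
r_t(f)=\sum_{j=1}^{m+1}c_f(j)\,\hat z_{t,j}.
$$
Rounding moves each input token by at most $\epsilon/(4s)$ and the label by at most $\epsilon/4$. Hence
$$
\big|\,r_t(f)-(f(x_t)-y_t)\,\big|\le\epsilon/2. \tag{2}
$$

We now describe two ideal layers. Positions other than labels attend to themselves, and their outputs are never used.

**First layer: test.** The label $y_t$ attends to the $m+1$ tokens of its own example with logits $\ln\hat z_{t,j}$. The attention weights are therefore $\hat z_{t,j}/Z_t$, where $Z_t=\sum_j\hat z_{t,j}>0$. For each $f\in\mathcal F$, the value vector of token $(t,j)$ has the two coordinates
$$
\pm c_f(j)-\frac{\epsilon}{2(m+1)\,\hat z_{t,j}} .
$$
Each is a function of the position plus a function of the rounded token, so it is linear in the state. Taking the weighted sum, the layer writes the two numbers $\big(\pm r_t(f)-\epsilon/2\big)_+/Z_t$ at $y_t$.

**Second layer: average.** The label $y_i$ attends uniformly to $y_1,\dots,y_i$. The value for $f$ is the sum of the two numbers just computed, so the layer writes
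$$
L_i(f)=\frac1i\sum_{t=1}^i\frac{\big(|r_t(f)|-\epsilon/2\big)_+}{Z_t}. \tag{3}
$$

**Correctness.** The score (3) is nonnegative, and it vanishes exactly when $|r_t(f)|\le\epsilon/2$ for all $t\le i$. By (2), the target has score zero, and every hypothesis of score zero satisfies (1).

There are finitely many embedded prompts, so there is a $\gamma>0$ such that every score is either zero or at least $\gamma$. Apply Lemma 1 with $\eta=\gamma/3$. After rescaling, the computed score of $f^\star$ is at most $\gamma/3$, while that of any inconsistent hypothesis is at least $2\gamma/3$. Every minimizer is therefore consistent. ∎

### Proof of Theorem 2

Suppose $f\in\mathcal H$ has $\mathbb E|f-f^\star|>2\epsilon$. Since
$$
\mathbb E|f-f^\star|\le\epsilon+R\,\mathbb P\big(|f-f^\star|>\epsilon\big),
$$
each example rules out $f$ with probability more than $\epsilon/R$. Thus $f$ is consistent after $n$ examples with probability at most $e^{-n\epsilon/R}\le\delta/m^s$. Take a union bound over the at most $m^s$ such hypotheses. ∎

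### Two extensions

**Inference with the learned hypothesis.** Order $\mathcal F$ arbitrarily and add three ideal layers.

1. Each label $y_i$ attends to itself and writes $a(f)=(1-L_i(f)/\gamma)_+=\mathbf 1[L_i(f)=0]$.
2. The token $x_{i+1,m}$ attends to $y_i$ and writes $b(f)=\big(a(f)-\sum_{f'<f}a(f')\big)_+$. This is the one-hot vector of the first hypothesis $f_i$ of score zero.
3. The same token gives position $(t,j)$ the selector score $2t+\sum_f b(f)\mathbf 1[j\in f]$, which is bilinear in the two states. The maximizers are the $s$ positions $(i+1,j)$ with $j\in f_i$. Uniform attention with values $s\hat z_{t,j}$ returns $f_i(x_{i+1})$ to within $\epsilon/4$.

Lemma 1 turns the five layers into a transformer, with arbitrarily small additional error.

**Unbounded tokens.** The appendices of [1] also allow infinite weights, ReLU activations and a coordinate holding the raw token. Under these conventions, consistency can be achieved on all of $\mathbb R^m$ with $m+2$ ideal layers. Layer $j\le m$ copies $(\pm x_{t,j})_+$ to $y_t$. The next layer writes $(\pm(f(x_t)-y_t))_+$ for each $f$. Our averaging layer then gives $\frac1i\sum_{t\le i}|f(x_t)-y_t|$, whose minimizers fit the examples exactly.

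## 5 Conclusion

For sparse retrieval, consistency follows from one test and one average, and generalization follows from counting hypotheses. The argument concerns what a transformer can represent, and does not say what training will find. It would be useful to characterize the input distributions on which a narrow transformer achieves the same guarantee, since worst-case inputs encode an NP-hard problem.

## Appendix A: Related Work

The closest work is [1], and we know of no other proof of its sparse retrieval theorems. We take three ingredients from it: the bucket embedding, the use of one-hot positions to restrict attention, and the pattern of attending first within an example and then across labels. Formula (3) replaces its lemmas on margins, separation, deflation and matching. Its argument for general $s$ also embeds a label as $\sum_{j\in f^\star}\phi(x_{t,j})$, which reveals the individual summands. We call this the *additive label embedding*. Our embedding of a label depends only on its value.

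Keeping the candidates that pass every test is the version-space method [10], and Theorem 2 is the classical Occam argument [4]. Li et al. [8] take approximate in-context empirical risk minimization as a hypothesis. Bai et al. [3] construct transformers that choose among candidate predictors by validation loss. Shi et al. [12] store a finite cover of the task class in the weights and aggregate its members using the prompt. Our mechanism belongs to this family. Its particular device is the use of logarithmic logits to form and test all residuals from scalar tokens in one layer.

Other constructions for sparse regression run iterative optimization on vector-valued tokens [3, 5, 9], and do not solve (1) on arbitrary inputs. Approximating hard attention by scaling logits, as in Lemma 1, is standard; see [15] for quantitative results.

## Appendix B: Deflation and the Size of the Mechanism

Neither this appendix nor the next is used in the proofs of Theorems 1 and 2.

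**Deflation can fail.** Let $m=4$, $s=3$, $\epsilon<1$ and $f^\star=\{1,2,3\}$. Consider
$$
x_1=(0,1,1,1),\qquad x_2=(1,0,1,1),\qquad x_3=(1,1,0,1).
$$
Every label is $2$, with additive embedding $\phi(0)+2\phi(1)$. The procedure of [1, Appendix E] uses the inner product with this vector as a logit, and permanently selects the coordinate with the largest total attention.

With the bucket embedding, coordinate $4$ has logit $2$ in all three examples. Each other coordinate has logit $2$ twice and logit $1$ once. So coordinate $4$ is selected first. But the predictions of any triple containing $4$ sum to at least $7$ over the three examples, while the labels sum to $6$. Predictions are integers, so no such triple is consistent.

The obstacle applies to efficient procedures in general, by the standard reduction for sparse linear systems [11].

**Proposition 1.** Fix $\epsilon<1$. Suppose a family of transformers finds a consistent hypothesis for all $m,s,n$ and all prompts with binary inputs, and its answers can be computed by Boolean circuits of size polynomial in $m$ and $n$. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$. This also holds with the additive label embedding.

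*Proof.* Given three-element sets $T_1,\dots,T_m\subseteq[3s]$, it is NP-complete to decide whether $s$ of them partition $[3s]$ [7]. For $t\in[3s]$, put $x_{t,j}=\mathbf 1[t\in T_j]$ and $y_t=1$. The consistent hypotheses are exactly these partitions.

If a partition exists, this is a valid prompt. Its additive label embedding is $\phi(1)+(s-1)\phi(0)$, which can be written down without knowing the partition. Running the circuit and checking its answer therefore decides the instance. ∎

## Appendix C: Sample Complexity without Normalization

Here we assume only that the tokens lie in $[0,1]$. The lower bound is a standard packing and counting argument.

**Proposition 2.** Let $s\ge400$, $m=2s$ and $0<\epsilon\le1$. There is a distribution on $\{0,1\}^m$ such that, if
$$
n\le\frac{s^{3/2}}{1280\,\epsilon\ln(s+1)},
$$
then every learner has, for some target, expected absolute error above $2\epsilon$ with probability greater than $1/2$.

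*Proof.* Put $p=20\epsilon/\sqrt s\le1$. Let $x$ be uniform on $\{0,1\}^m$ with probability $p$, and zero otherwise.

By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most an $e^{-s/8}$ fraction of $\{0,1\}^s$. Greedy selection thus gives at least $e^{s/8}$ words at pairwise distance greater than $s/4$. Map each word $w$ to the hypothesis $\{2j-w_j:j\in[s]\}$, and call the resulting family $\mathcal C$.

Distinct $f,g\in\mathcal C$ have a symmetric difference of size $k>s/2$. For uniform $x$, the difference $f(x)-g(x)$ is distributed as $W/2$, where $W$ is a sum of $k$ independent signs. Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt{k/3}$. Hence
$$
\mathbb E|f-g|\ge\frac p2\sqrt{s/6}>4\epsilon ,
$$
and no predictor is within $2\epsilon$ of two members of $\mathcal C$.

Draw the target uniformly from $\mathcal C$, and condition on the inputs and on the learner's randomness. If $K$ inputs are nonzero, there are at most $(s+1)^K$ possible label sequences. The learner therefore succeeds on at most that many targets. Since $\mathbb EK\le np\le s/(64\ln(s+1))$, Markov's inequality gives $(s+1)^K\le e^{s/16}$ with probability at least $3/4$. The overall success probability is at most $1/4+e^{-s/16}<1/2$. ∎

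For fixed $\epsilon$ and large $s$, this lower bound exceeds any constant multiple of $s\log(m/\epsilon)/\epsilon$. The additive label embedding does not help: on binary inputs it equals $y\phi(1)+(s-y)\phi(0)$, a function of the label alone.

The exponent $3/2$ is attained by every consistent hypothesis, and so by the transformer of Theorem 1.

**Proposition 3.** Let $0<\epsilon\le1$, $n\ge3$ and $\Lambda=\ln^3 n\cdot\ln(2m)+\ln(2/\delta)$. There is an absolute constant $C$ such that, if $n\ge Cs^{3/2}\Lambda/\epsilon$, then with probability at least $1-\delta$ every consistent $f\in[m]^s$ has $\mathbb E|f-f^\star|\le2\epsilon$.

*Proof.* We use the following consequence of [13, Theorem 1] for the squared loss. Let $\mathcal G$ be a class of functions with values in $[-s,s]$, and let
$$
\mathfrak R_n=\sup_{x_1,\dots,x_n}\mathbb E_\sigma\sup_{g\in\mathcal G}\Big|\frac1n\sum_t\sigma_tg(x_t)\Big|,
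$$
where the $\sigma_t$ are independent signs. With probability at least $1-\delta/2$, every $g\in\mathcal G$ satisfies
$$
\mathbb Eg^2\le C_0\Big(\frac1n\sum_tg(x_t)^2+\mathfrak R_n^2\ln^3n+\frac{s^2\ln(2/\delta)}n\Big),
$$
where $C_0$ is an absolute constant.

Take $\mathcal G=\{f-f^\star:f\in[m]^s\}$. Each member is a signed sum of $2s$ coordinates, so the maximal inequality for sub-Gaussian variables gives $\mathfrak R_n\le2s\sqrt{2\ln(2m)/n}$. For consistent $f$ and $g=f-f^\star$, it follows that $\mathbb Eg^2\le8C_0(\epsilon^2+s^2\Lambda/n)$.

The union bound in the proof of Theorem 2 also shows that, with probability at least $1-\delta/2$, every such $g$ has $\mathbb P(|g|>\epsilon)\le s\Lambda/n$. On both events, Cauchy–Schwarz gives
$$
\mathbb E|g|\le\epsilon+\sqrt{\mathbb Eg^2\cdot\mathbb P(|g|>\epsilon)}
\le\epsilon+\epsilon\sqrt{8C_0\,(C^{-1}+C^{-2})},
$$
which is at most $2\epsilon$ for large enough $C$. ∎
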